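# Safe Output Regulation of Coupled Hyperbolic PDE-ODE Systems with Unknown Parameters in a Compact Set

Claude

*Autonomous unpublished manuscript*

## Abstract

We study output regulation of a $2\times2$ hyperbolic PDE-ODE system under a one-sided constraint on the tracking error. The transport speeds, the in-domain and boundary couplings, and the order and coefficients of the strict-feedback ODE are unknown. They range over an arbitrary known compact set on which the control direction is fixed. The exosystem is also unknown. Bounds are assumed on its order, frequencies and amplitudes, on the initial state, and on the measurement noise. We construct one output-feedback controller with the following properties.

1. The error is safe from a prescribed time after the control first reaches the ODE. If it is safe until the control arrives, and then has a prescribed positive margin, it is safe at all times.
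2. The error converges to zero if the noise bound and the positive part of the barrier do. Persistent noise preserves safety and leaves at most a proportional residual error.
3. All signals are bounded, uniformly over the uncertainty.

The controller tries finitely many models. A test on the measured signals rejects an inadequate model early enough that the inputs already in transit cannot violate the constraint. Counterexamples show that the margin, the initial-state bound, the known control direction and the one-sidedness of the constraint cannot be dropped in general.

## 1 Introduction

### 1.1 Output Regulation of Uncertain Hyperbolic PDEs

Backstepping regulators for $2\times2$ hyperbolic systems with known coefficients were developed in [5], [6]. Robustness to plant perturbations that preserve stability is the subject of internal model theory [7]. Larger uncertainty is usually treated by adaptation: see [8] for unknown PDE coefficients, and [9], [10] for unknown frequencies. These designs concern asymptotic behavior and do not constrain the transient error.

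### 1.2 Safe Control

Nonovershooting backstepping [11] and control barrier functions [12] enforce constraints during the transient. The closest work to ours is that of Wang and Krstic [1]. Their Theorem 2 gives safe output regulation of a hyperbolic PDE-ODE system by output feedback, when the plant and the exosystem are known exactly. They leave robustness to plant parameters open. The obstacle they identify is that the transient of an internal model is coupled with the control input, and is therefore hard to compensate.

Adaptive safety results exist in narrower settings. In [2], state feedback keeps the output of a hyperbolic cascade positive when three constants are unknown. That paper includes a nonlinear actuator, which we do not consider. A parabolic counterpart is given in [4]. Zhao, Wang and Lan [3] obtain safe regulation of an unknown strict-feedback ODE with an unknown pure input delay and an unknown disturbance model. All three designs rely on exact identification in finite time.

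### 1.3 Main Contributions

1) Theorem 2 extends [1, Theorem 2] from one known plant to any compact set of plants with known control direction. The couplings may vary in space. The exosystem and the disturbance locations are unknown apart from bounds. Safety holds throughout the adaptation. This answers the robustness question of [1] by means of a nonlinear switched controller.

2) Several hypotheses of [1] are removed: existence of a classical solution, $p\ne0$, observability of the disturbance, smoothness of the barrier, the Lipschitz condition on the predictor term, and knowledge of whether the error is safe when the control arrives. We add a prescribed margin $\epsilon>0$ to the two statements that preserve safety. Proposition 1 shows that no controller can dispense with it in general.

3) Unlike [2]–[4], the design does not identify the plant. It needs no excitation condition, uses two scalar measurements, and tolerates bounded noise in both.

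Several ingredients are classical. We use the flat parametrization of hyperbolic systems [13], switching through a finite cover of a compact set [14], falsification by data [15], and interpolation by an exponential as in strong stabilization [19]. Estimating an equivalent disturbance from a residual also appears in [10]. Our margin signal is motivated by results on nonnegative convolutions [16], [17]; see also [18] for nonovershooting linear design. The main new step is Theorem 1: while a model passes a measurable test, the true error stays positive one transport delay ahead, even if the model is wrong.

### 1.4 Notation

- $\|f\|_t$ is the essential supremum of $|f|$ on $[0,t]$, and $\partial=d/dt$. Relations between measurable functions hold almost everywhere.
- $\mathcal A$ is the convolution Banach algebra of measures $P$ on $[0,\infty)$ with $\|P\|=\int \mathrm e^{t/2}|P|(dt)<\infty$. Functions are identified with densities, and $\delta_a$ is the unit mass at $a$.
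- $\mathcal LP$ is the Laplace transform of $P$.
- In convolutions and shifts, signals are extended by zero to $t<0$ unless stated otherwise.

## 2 Problem Formulation

### 2.1 Plant

For $x\in[0,1]$ and $t\ge0$, consider

$$\dot Y=AY+Bw(0,t)+G_1v(t),\tag{1}$$
$$z_t=-q_1z_x+d_1(x)w+G_2(x)v(t),\tag{2}$$
$$w_t=q_2w_x+d_2(x)z+G_3(x)v(t),\tag{3}$$
$$z(0,t)=pw(0,t)+CY(t)+G_4v(t),\tag{4}$$
$$w(1,t)=qz(1,t)+G_5v(t)+U(t).\tag{5}$$

Here $Y=(y_1,\dots,y_n)^T$ and $B=(0,\dots,0,b)^T$. The matrix $A$ has arbitrary entries $a_{ij}$ for $j\le i$, ones on the superdiagonal, and zeros above it. Put

$$\theta=(n,A,b,C,p,q,q_1,q_2,d_1,d_2),\qquad \tau=\frac1{q_2},\qquad T=\frac1{q_1}+\frac1{q_2},$$

and $\Omega(t)=|Y(t)|+\|z(\cdot,t)\|_{L^\infty}+\|w(\cdot,t)\|_{L^\infty}$. The order $n$ carries the discrete topology, and $d_1,d_2$ carry that of $C[0,1]$.

**Assumption 1.** The unknown $\theta$ belongs to a known compact set $\Theta$, on which $b,q_1,q_2>0$.

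We write $\tau_0=\min\{1,\min_\Theta\tau\}$.

**Remark 1.** Terms $c_1(x)z$ in (2) and $c_2(x)w$ in (3), with $c_1,c_2$ in compact subsets of $C[0,1]$, are also covered. They disappear when $z$ is multiplied by $\exp\int_x^1c_1/q_1$ and $w$ by $\exp(-\int_x^1c_2/q_2)$. This changes neither the traces at $x=1$ nor the sign of $b$.

### 2.2 Exogenous signal model

The disturbances and the reference are generated by

$$\dot v=Sv,\qquad r=P_rv.\tag{6}$$

The matrices $S$, $P_r$, $G_i$ and the dimension of $v$ are unknown.

**Assumption 2.** The eigenvalues of $S$ lie on the imaginary axis. There are known $\ell\in\mathbb N$ and $R\ge1$ such that $\dim v\le\ell$, and such that $|S|$, $|P_r|$, $\sup_x|G_i|$, $\sup_{t\ge0}|v(t)|$ and $\Omega(0)$ are at most $R$.

### 2.3 Control objective

The tracking error is $e=y_1-r$. The controller measures

$$e_m=e+\nu_1,\qquad z_m=z(1,\cdot)+\nu_2,\tag{7}$$

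where $\nu_1,\nu_2$ are measurable noises. The error is *safe* at time $t$ if $e(t)\ge\rho(t)$. The control has no effect on $e$ during $[0,\tau]$. We seek safety after this unknown delay, together with regulation of $e$.

**Assumption 3.** The barrier $\rho$ is known and continuous. There is a known nonincreasing $\psi:[0,\infty)\to[0,1]$, with $\psi(0)=1$, such that $\rho\le R\psi$ and $|\nu_1|,|\nu_2|\le R\psi$.

**Remark 2.** This covers every barrier function $h$ admitted in [1, Assumption 3]. There $|\partial h/\partial e|$ is bounded away from zero, so $h(\cdot,t)$ has a unique zero $\rho(t)$, which is $C^1$ in $t$. The same assumption forces $\rho(t)\to0$. After changing the sign of all signals if necessary, $h\ge0$ means $e\ge\rho$. Without noise, Assumption 3 then holds for large $R$ with $\psi(t)\to0$.

Solutions are understood in the integral sense along characteristics. The constants in Lemmas 1 and 2 are uniform over any compact set of plants and over the exosystems of Assumption 2. These two lemmas allow any value of $\Omega(0)$.

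**Lemma 1.** For $L^\infty$ initial data and $U\in L^\infty_{\rm loc}$, the plant has a unique global solution, and $e\in W^{n,\infty}_{\rm loc}$. For every $L$ and all $t\le L$,

$$\Omega(t)+\|z(1,\cdot)\|_t+\sum_{k=0}^n\|e^{(k)}\|_t\le c_L\big(1+\Omega(0)+\|U\|_t\big).\tag{8}$$

The term $1$ can be omitted if $v=0$. Moreover, for all $t\ge0$,

$$\Omega(t)\le c\big(1+\Omega(0)+\|U\|_t+\|z(1,\cdot)\|_t+\|e\|_t\big).\tag{9}$$

The proof is in Appendix A.

## 3 Nominal Control Design

Two transformations reduce the plant to a scalar convolution equation. We then design a controller for one nominal model.

### 3.1 First transformation

Let $G_{1,i}$ be the $i$th row of $G_1$. Define

$$\Pi_1=P_r,\qquad \Pi_{i+1}=\Pi_iS-\sum_{j\le i}a_{ij}\Pi_j-G_{1,i}\quad(1\le i\le n),$$

and let $\Pi$ have rows $\Pi_1,\dots,\Pi_n$. Solve the initial-value problem

$$q_1Z'=-ZS+d_1W+G_2,\qquad q_2W'=WS-d_2Z-G_3,$$
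$$W(0)=\Pi_{n+1}/b,\qquad Z(0)=pW(0)+C\Pi+G_4,$$

and set

$$u=\Gamma v,\qquad \Gamma=W(1)-qZ(1)-G_5.\tag{10}$$

All these matrices are uniformly bounded. By substitution, $(\tilde Y,\tilde z,\tilde w)=(Y-\Pi v,\,z-Zv,\,w-Wv)$ solves (1)–(5) with $v=0$ and input $\tilde U=U-u$. Its output is $\tilde y_1=e$. We denote its norm by $\tilde\Omega$.

### 3.2 Second transformation

Put

$$E=(\partial+1)^ne,\qquad N_0(t)=\frac{t^{n-1}\mathrm e^{-t}}{(n-1)!},\qquad N=\delta_\tau*N_0.$$

Then $e=N_0*E+e_h$, where $(\partial+1)^ne_h=0$ and $|e_h(t)|\le c\tilde\Omega(0)\mathrm e^{-t/2}$.

**Lemma 2.** Each plant has a measure

$$D=b^{-1}(\delta_0-pq\,\delta_T)+f\in\mathcal A,\qquad |f|\le c,\tag{11}$$

such that every solution satisfies

$$D*E=\delta_\tau*\tilde U+\iota_1,\qquad D*e=N*\tilde U+\iota_2,\tag{12}$$

with $|\iota_i(t)|\le c\tilde\Omega(0)\mathrm e^{-t/2}$. On $(T,\infty)$, each of $f$ and $\iota_2$ equals $\mathrm e^{-t}$ times a polynomial of degree less than $2n$. The maps $\theta\mapsto f$ and $\theta\mapsto N$ are continuous into $\mathcal A$. Finally,

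$$\|z(1,\cdot)\|_t\le c\big(1+\Omega(0)+\|U\|_t+\|E\|_{t+\tau}\big).\tag{13}$$

The proof is in Appendix B. By (11), $D$ is continuous in $\theta$ at every plant with $q=0$, even when the speeds vary.

### 3.3 Control law

Fix a nominal model $\hat\theta\in\Theta$, and mark its parameters with hats. We apply

$$U=V-\hat qz_m.\tag{14}$$

The system is then the plant with $q$ replaced by $q-\hat q$, driven by

$$V^\circ=U+\hat qz(1,\cdot)=V-\hat q\nu_2.$$

These modified plants form a compact set. From now on, $D$, $N$, $u$ and Lemmas 1 and 2 refer to the modified plant, with input $V^\circ$. We write $\hat D,\hat N$ for the kernels at $\theta=\hat\theta$. Thus $\hat D=\hat b^{-1}\delta_0+\hat f$, and

$$\gamma:=\|D-\hat D\|+\|N-\hat N\|\to0\quad\text{as }\theta\to\hat\theta.\tag{15}$$

The input $V$ consists of a stabilizing term, a margin signal, and an estimate of $u$.

#### 3.3.1 Stabilizing term

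**Lemma 3.** There is a function $F$, equal to $\mathrm e^{-t}$ times a real polynomial, such that $\chi=\hat D+\hat N*F$ is invertible in $\mathcal A$. The kernel $H=\chi^{-1}*\hat N$ is supported in $[\hat\tau,\infty)$, and $\mathcal LH(\lambda)>0$ for all $\lambda\ge0$.

*Proof.* On $[0,\hat\tau]$, the series $g=\sum_{k\ge1}(-1)^{k+1}(\hat b\hat f)^{*k}/k$ converges uniformly, since $|(\hat b\hat f)^{*k}(t)|\le c^kt^{k-1}/(k-1)!$. Extend $g$ by zero. The convolution exponential $\chi_0=\hat b^{-1}\exp_*g$ is invertible in $\mathcal A$ and agrees with $\hat D$ on $[0,\hat\tau]$. Hence $\chi_0-\hat D$ is a function in $L^1(\mathrm e^{t/2}dt)$ supported in $[\hat\tau,\infty)$.

The functions $t^{\hat n+k}\mathrm e^{-t}$, $k\ge0$, span a dense subspace of $L^1(\mathrm e^{t/2}dt)$. Indeed, suppose that $y\in L^\infty$ satisfies $\int y(t)t^{\hat n+k}\mathrm e^{-t/2}dt=0$ for all $k$. Then the Laplace transform of $t^{\hat n}y$ vanishes to infinite order at $1/2$, so $y=0$.

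Thus $\hat N*F$ can approximate $\chi_0-\hat D$ arbitrarily well. Invertible elements form an open set, which gives $F$. Finally, $\mathcal L\chi$ is real and nonzero on $[0,\infty)$ and tends to $1/\hat b>0$. It is therefore positive, as is $\mathcal L\hat N$. $\square$

From now on, $c$ denotes constants that depend only on $\Theta,\ell,R,\hat\theta,F$, unless stated otherwise.

#### 3.3.2 Margin signal

For $\Lambda>0$, $0<\eta\le1/4$ and $M\ge1$, define

$$\lambda(t)=\max\{\Lambda-\eta t,0\},\qquad m(t)=\sup_{0\le s\le t}\psi(s)\mathrm e^{-\eta(t-s)},$$
$$\mu(t)=Mm(t)\exp\int_0^t\lambda(s)\,ds.\tag{16}$$

The function $m$ is nonincreasing, $\mathrm e^{\eta t}m(t)$ is nondecreasing, and $m(0)=1$. Consequently,

$$\max\{\psi(t),\mathrm e^{-\eta t}\}\le m(t)\le\max\{\psi(t/2),\mathrm e^{-\eta t/2}\},$$
$$Mm\le\mu\le M\mathrm e^{\Lambda^2/(2\eta)}m,\qquad \mu(t-s)\le\mathrm e^{\eta s}\mu(t)\quad(s\ge0).\tag{17}$$

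We will repeatedly use three consequences: $|P|*\mu\le\|P\|\mu$ for $P\in\mathcal A$, $\mathrm e^{-t/2}\le\mu(t)/M$, and $|\nu_i|\le R\mu/M$.

Locally, $\mu$ is close to a pure exponential:

$$|\mu(t-s)-\mathrm e^{-\lambda(t)s}\mu(t)|\le(4\eta+\mathrm e^{-t/2})\,\mathrm e^{s/2}\mu(t),\qquad s,t\ge0.\tag{18}$$

For $s\le t$, this holds because $\mu(t-s)/\mu(t)=\mathrm e^{-\lambda(t)s+y}$ with $-\eta s^2/2\le y\le\eta s$, so that $|\mathrm e^y-1|\le4\eta\mathrm e^{s/2}$. For $s>t$, it holds because $\mu(t-s)=0$ and $\mathrm e^{(s-t)/2}\ge1$.

#### 3.3.3 Estimate of the exogenous input

Let $\mathcal E(k,a)$ be the set of real functions $\varphi$ on $\mathbb R$ that satisfy $\pi(\partial)\varphi=0$ for some monic polynomial $\pi$ of degree $k$ with roots of modulus at most $a$. The components of $v$ belong to $\mathcal E(\ell,R)$. The difference of two elements of $\mathcal E(k,a)$ belongs to $\mathcal E(2k,a)$.

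**Lemma 4.** For all $k,a,i,L$ there is $c=c(k,a,i,L)$ such that

$$\sup_{|s-t|\le L}|\varphi^{(i)}(s)|\le c\|\varphi\|_{L^2(t-1,t)}\qquad(\varphi\in\mathcal E(k,a),\ t\in\mathbb R).$$

Every element of $L^2(t-1,t)$ has a best approximation in $\mathcal E(k,a)$.

*Proof.* Translate to $t=0$. The function $\varphi$ and its derivatives depend continuously on the roots of $\pi$ and linearly on $(\varphi(0),\dots,\varphi^{(k-1)}(0))$. When this vector has unit length, $\|\varphi\|_{L^2(-1,0)}>0$ by analyticity. Compactness gives the inequality. It also gives a convergent subsequence of any minimizing sequence. $\square$

The controller computes the equation error of the nominal model,

$$\xi=\hat N*V-\hat D*e_m.\tag{19}$$

It sets $\varphi_0=0$. At each integer time $k\ge1$, it selects by a fixed rule

$$\varphi_k\in\operatorname*{arg\,min}_{\varphi\in\mathcal E(\ell,R)}\|\xi-\varphi\|_{L^2(k-1,k)}.\tag{20}$$

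Write $(\mathcal R\varphi_k)(t)=((\partial+1)^{\hat n}\varphi_k)(t+\hat\tau)$. For $t\in[k,k+1)$, put $\varphi(t)=\varphi_k(t)$ and $\hat u(t)=(\mathcal R\varphi_k)(t)$. The control law is (14) with

$$V=\mu-F*e_m+\hat u.\tag{21}$$

No measured signal is differentiated. By (12), $e$ on $[0,t+\tau]$ is determined by the initial data and by $V^\circ$ on $[0,t]$; see (24) below. The method of steps therefore gives a unique global closed-loop solution for every $\theta\in\Theta$.

### 3.4 Result of the nominal control

The first lemma concerns only the signals inside the controller. It holds for every plant.

**Lemma 5.** Suppose that $|\xi-\varphi|\le\kappa\mu$ on $[0,t_1)$ for some $\kappa>0$, and put $\Delta_k=\varphi_k-\varphi_{k-1}$. Then

$$\|\Delta_k\|_{L^2(k-1,k)}\le3\kappa\mu(k)\quad(1\le k<t_1),\qquad |e_m-H*\mu|\le c\kappa\mu\ \text{ on }[0,t_1).$$

*Proof.* Since $\varphi_{k-1}$ competes in (20),

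$$\|\Delta_k\|_{L^2(k-1,k)}\le2\|\xi-\varphi_{k-1}\|_{L^2(k-1,k)}\le2\mathrm e^\eta\kappa\mu(k).$$

We have $\varphi=\sum_k\Delta_k1_{[k,\infty)}$ and $\hat u=\sum_k(\mathcal R\Delta_k)1_{[k,\infty)}$. Variation of constants gives

$$\hat N*\big((\mathcal R\Delta_k)1_{[k,\infty)}\big)=(\Delta_k-P_k)1_{[k+\hat\tau,\infty)}.\tag{22}$$

Here $(\partial+1)^{\hat n}P_k=0$, and $P_k$ has the same derivatives of order less than $\hat n$ as $\Delta_k$ at $k+\hat\tau$. Lemma 4 and (17) yield

$$|(\hat N*\hat u-\varphi)(t)|\le c\kappa\sum_{k\le t}\mu(k)\mathrm e^{-(t-k)/2}\le c\kappa\mu(t).$$

By (19) and (21), $\chi*e_m=\hat N*\mu+(\hat N*\hat u-\varphi)+(\varphi-\xi)$. Convolving with $\chi^{-1}$ finishes the proof. $\square$

**Lemma 6.** There are $\gamma_0,c_0>0$, independent of $\Lambda,\eta,M,\psi$, with the following property. If $n=\hat n$, $\gamma\le\gamma_0$, $\Omega(0)\le X$ and $1\le X\le M$, then on $[0,\infty)$

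$$|\xi-\varphi|\le c_0(\gamma+X/M)\mu,\qquad |V|+|z_m|\le c_0M\mathrm e^{\Lambda^2/(2\eta)}.$$

*Proof.* Let $\varphi^*=\Gamma(S+I)^{-n}\mathrm e^{-\hat\tau S}v$. Then $\varphi^*\in\mathcal E(\ell,R)$ and $\mathcal R\varphi^*=u$. It is uniformly bounded, because $|\det(S+I)|\ge1$. The calculation (22) with $k=0$ gives $|\hat N*u-\varphi^*|\le c\mathrm e^{-t/2}$.

Put $\tilde V=V-u$ and $\zeta=\xi-\varphi^*$. By (12) and (19),

$$\zeta=(\hat N-N)*\tilde V-(\hat D-D)*e+\big[\hat qN*\nu_2-\hat D*\nu_1-\iota_2+\hat N*u-\varphi^*\big].\tag{23}$$

The bracket is bounded by $cX\mu/M$.

Fix $t_1$ and let $a=\|\zeta/\mu\|_{t_1}<\infty$. Since $\varphi^*$ competes in (20), we have $\|\varphi_k-\varphi^*\|_{L^2(k-1,k)}\le3a\mu(k)$ for $1\le k\le t_1$. By Lemma 4,

$$|\xi-\varphi|+|\hat u-u|\le c(a+1/M)\mu\quad\text{on }[0,t_1),$$

where the term $1/M$ accounts for $[0,1)$. Lemma 5 and (21) now give $|e|+|\tilde V|\le c(1+a)\mu$. Inserting this in (23), we obtain

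$$a\le c\gamma(1+a)+cX/M.$$

For small $\gamma_0$ it follows that $a\le c(\gamma+X/M)$, independently of $t_1$. This proves the first claim, and also $|e|+|\tilde V|\le c\mu$.

Next, $\hat N*E=\delta_{\hat\tau}*(e-e_h)$, so (12) gives

$$\chi*E=(\hat D-D)*E+\delta_\tau*(\tilde V-\hat q\nu_2)+\iota_1+F*\delta_{\hat\tau}*(e-e_h).$$

Hence $\|E\|_t\le\gamma\|\chi^{-1}\|\,\|E\|_t+cM\mathrm e^{\Lambda^2/(2\eta)}$. Decrease $\gamma_0$ so that $\gamma_0\|\chi^{-1}\|\le1/2$, and apply (13). $\square$

## 4 Unknown Plant Parameters

We now let $\theta$ be anywhere in $\Theta$, so the nominal loop may be unstable. Section 4.1 gives two estimates that do not require stability. Section 4.2 uses them to show that a model can be tried safely. Section 4.3 combines finitely many trials.

### 4.1 Estimates valid for every plant

Let $e^0$ be the error produced by $V^\circ\equiv0$, from the same initial state and with the same exogenous signal.

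**Lemma 7.** For every input, $e=e^0$ on $[0,\tau]$. There is $\Lambda_0>0$ such that, if $\Lambda\ge\Lambda_0$ and $\frac12M\mathrm e^{\Lambda t}\le V^\circ(t)\le2M\mathrm e^{\Lambda t}$ on $[0,t_1]$, then

$$c^{-1}M\min\{t,1\}^n\le e(\tau+t)-e^0(\tau+t)\le cM\mathrm e^{\Lambda t},\qquad0\le t\le t_1.$$

*Proof.* The difference of the two solutions has zero initial state and no exogenous input. Hence $D*(e-e^0)=N*V^\circ$. Write $D=b^{-1}(\delta_0-P)$. By (11),

$$\int\mathrm e^{-\Lambda s}|P|(ds)\le c(\mathrm e^{-\Lambda T}+1/\Lambda)\le1/10$$

for $\Lambda\ge\Lambda_0$, uniformly in $\theta$. Therefore

$$e-e^0=b\,\delta_\tau*\sum_{k\ge0}P^{*k}*N_0*V^\circ,\tag{24}$$

which vanishes on $[0,\tau]$.

Let $a(t)=\mathrm e^{\Lambda t}\int_0^t\mathrm e^{-\Lambda s}N_0(s)\,ds$. Then $a(t-s)\le\mathrm e^{-\Lambda s}a(t)$ and $\int_0^tN_0\le a(t)\le\mathrm e^{\Lambda t}$. On $[0,t_1]$, the term $k=0$ of the sum lies between $Ma/2$ and $2Ma$. The remaining terms have total absolute value at most $2Ma/9$. Since $1/2>2/9$, both bounds follow. $\square$

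The next lemma predicts the error over one transport delay without knowledge of the plant or the exosystem.

**Lemma 8.** For all $k,a$ there are $L,c'>0$, uniform over $\Theta$ and the admissible exosystems, with the following property. Let $t\ge L$ and $\varphi_e,\varphi_V\in\mathcal E(k,a)$. If

$$|e-\varphi_e|+|V^\circ-\varphi_V|\le\beta\quad\text{on }[t-L,t],$$

then $|e-\varphi_e|\le c'\beta$ on $[t,t+\tau]$.

*Proof.* Fix $\bar T>\max_\Theta T$. List, with multiplicity, the roots of polynomials defining $\varphi_e$ and $\varphi_V$, the eigenvalues of $S$, and $2n$ copies of $-1$. Let $Q$ be the convolution product of the measures $\delta_0-\mathrm e^{s\bar T}\delta_{\bar T}$, as $s$ runs through this list. Such a factor maps $t^j\mathrm e^{st}$ to $\mathrm e^{st}$ times a polynomial of degree less than $j$. Put $L=(2k+\ell+2\max_\Theta n+1)\bar T$.

By Lemma 2, the factors with $s=-1$ remove the tails of $D$, $N$ and $\iota_2$. Thus $Q*D$ is supported in $[0,L)$, $Q*N$ is supported in $[\tau,L)$, and $Q*\iota_2=0$ on $[L,\infty)$. Both measures have uniformly bounded total variation. The other factors annihilate $\varphi_e$, $\varphi_V$ and $u$, regarded as functions on $\mathbb R$. With $y=e-\varphi_e$, equation (12) therefore gives

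$$(Q*D)*y=(Q*N)*(V^\circ-\varphi_V)\quad\text{on }[L,\infty).$$

Evaluate this at $s\in[t,t+\tau]$. The right side involves only times in $[t-L,t]$. Since $\tau<T<\bar T$, the restriction of $Q*D$ to $[0,\tau]$ is $b^{-1}\delta_0+f$. Hence

$$|y(s)|\le c''\beta+c''\int_t^s|y(\sigma)|\,d\sigma$$

with a uniform constant $c''$. Gronwall's inequality completes the proof. $\square$

### 4.2 Model test and selection of safe design parameters

The controller (14), (16), (19)–(21) is used until the time

$$t^*=\sup\big\{t\ge0:\ |\xi-\varphi|\le\kappa\mu\ \text{ and }\ |V|+|z_m|\le KM\ \text{ on }[0,t]\big\}.\tag{25}$$

Both conditions involve only available signals. By (24), the error on $[0,t^*+\tau]$ does not depend on the input applied after $t^*$.

**Theorem 1.** Let Assumptions 1–3 hold, with the initial bound replaced by $\Omega(0)\le X$, where $X\ge1$. For each $\hat\theta\in\Theta$ there are parameters $\Lambda,\eta,\kappa,K$, a constant $\bar c\ge1$, and an open neighborhood $\mathcal N$ of $\hat\theta$ in $\Theta$, all independent of $X$ and $\psi$, such that the following holds for every $M\ge\bar cX$ and every $\theta\in\Theta$:

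1. $t^*\ge\tau_0$, and $t^*=\infty$ if $\theta\in\mathcal N$.
2. $\Omega(t)+\|U\|_t\le\bar cM$ for all finite $t\le t^*$.
3. $e(\tau+t)\ge e^0(\tau+t)+Mt^n/\bar c$ for $0\le t\le\tau_0$.
4. $Mm(t)/\bar c\le e(\tau+t)\le\bar cMm(t)$ for all finite $t\in[\tau_0/2,t^*]$.

*Proof.* **Step 1: choice of $\Lambda$.** Fix $\Lambda\ge\Lambda_0$ with $\|F\|\,\|H\|\mathrm e^{-\Lambda\hat\tau}\le1/8$. Put $H_0=\min_{[0,\Lambda]}\mathcal LH>0$. Let $L$ be given by Lemma 8 for the class $\mathcal E(\ell+1,\max\{R,\Lambda\})$. With $P=\delta_0-F*H$, we have

$$\begin{aligned}e&=H*\mu+(e_m-H*\mu)-\nu_1,\\ V^\circ&=P*\mu-F*(e_m-H*\mu)+\hat u-\hat q\nu_2.\end{aligned}\tag{26}$$

Lemma 5 applies on $[0,t^*)$. In Steps 2 and 3, constants may depend on $\Lambda$, but not on $\eta,\kappa,K,M,X$.

**Step 2: late times.** Let $L\le t<t^*$ and $\lambda=\lambda(t)$. Define

$$\varphi_e(s)=\mathcal LH(\lambda)\mu(t)\mathrm e^{\lambda(s-t)},\qquad \varphi_V(s)=\mathcal LP(\lambda)\mu(t)\mathrm e^{\lambda(s-t)}+(\mathcal R\varphi_{\lfloor t\rfloor})(s).$$

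For $s\in[t-L,t]$, we estimate the terms of (26) as follows.

- By (18), $(H*\mu)(s)$ and $(P*\mu)(s)$ differ from the corresponding exponentials by at most $c(\eta+\mathrm e^{-t/2})\mu(t)$.
- By Lemma 5, the terms containing $e_m-H*\mu$ are at most $c\kappa\mu(t)$.
- We have $(\mathcal R\varphi_{\lfloor t\rfloor})(s)-\hat u(s)=\sum_{s<k\le t}(\mathcal R\Delta_k)(s)$. By Lemmas 4 and 5, this is at most $c\kappa\mu(t)$ in absolute value.
- The noise terms are at most $c\mu(t)/M$.

Lemma 8 now gives

$$\big|e(t+\tau)-\mathcal LH(\lambda)\mathrm e^{\lambda\tau}\mu(t)\big|\le c_1\big(\kappa+\eta+\mathrm e^{-t/2}+1/M\big)\mu(t).\tag{27}$$

Fix $T_1\ge\max\{L,1\}$ with $c_1\mathrm e^{-T_1/2}\le H_0/4$.

**Step 3: early times.** Let $t<\min\{t^*,T_1\}$. By (16),

$$\mathrm e^{-\eta(T_1+T_1^2/2)}M\mathrm e^{\Lambda t}\le\mu(t)\le M\mathrm e^{\Lambda t}.$$

The choice of $\Lambda$ gives $|F*H*\mu|\le M\mathrm e^{\Lambda t}/8$. Apply Lemmas 4 and 5 to $\hat u=\sum_{k\le t}\mathcal R\Delta_k$. Then (26) yields

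$$|V^\circ(t)-\mu(t)|\le\big(\tfrac18+c_2(\kappa+1/M)\big)M\mathrm e^{\Lambda t},$$

where $c_2$ also depends on $T_1$.

**Step 4: choice of $\eta$ and $\kappa$.** Choose $\eta$, $\kappa$ and a lower bound on $M$ so that

$$c_1(\kappa+\eta+1/M)\le\tfrac14H_0,\qquad c_2(\kappa+1/M)\le\tfrac18,\qquad \mathrm e^{-\eta(T_1+T_1^2/2)}\ge\tfrac34.$$

Constants may now depend on these choices. Lemma 7 applies on $[0,\min\{t^*,T_1\}]$. By (8), $|e^0|\le cX$ on $[0,T_1+\tau]$. Thus, for large $M/X$,

$$M/c\le e(\tau+t)\le cM\qquad\text{for }\tau_0/2\le t\le\min\{t^*,T_1\}.$$

For $T_1\le t<t^*$, inequality (27) gives $H_0\mu(t)/2\le e(\tau+t)\le c\mu(t)$. Property 4 follows from (17) and continuity. Property 3 follows from Lemma 7 once we know that $t^*\ge\tau_0$.

**Step 5: choice of $K$ and $\mathcal N$.** On $[0,\tau_0)$ we have $\varphi=\hat u=\hat N*V=0$ and $e=e^0$. Therefore $|\xi|\le cX\le\kappa\mu$ there, if $M/X$ is large. By (21) and (8), also $|V|+|z_m|\le c_3M$ there. Set

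$$K=\max\{c_3,\ c_0\mathrm e^{\Lambda^2/(2\eta)}\}.$$

Then $t^*\ge\tau_0$. Using (15), choose $\mathcal N$ so that $n=\hat n$ and $\gamma\le\min\{\gamma_0,\kappa/(2c_0)\}$ on $\mathcal N$. If $M\ge2c_0X/\kappa$, Lemma 6 shows that $t^*=\infty$ on $\mathcal N$.

Finally, for every $\theta$, the signals $e$, $V^\circ$ and $z(1,\cdot)$ are bounded by $cM$ up to $t^*$. This follows from Lemma 7, Property 4 and (25). Now (9) and (14) give Property 2. It remains only to take $\bar c$ larger than the finitely many constants above. $\square$

### 4.3 Output-feedback safe control

By compactness, finitely many of the neighborhoods in Theorem 1 cover $\Theta$. Let $\hat\theta_1,\dots,\hat\theta_J$ be their models. A subscript $j$ marks the quantities that belong to $\hat\theta_j$.

The controller works in stages, starting at $t_1=0$. At time $t_j$, it resets its clock and all its filters. It then runs (14), (16), (19)–(21) with model $\hat\theta_j$ and amplitude $M_j$. If the time (25) is finite, stage $j+1$ starts at $t_{j+1}=t_j+t_j^*$.

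**Theorem 2.** Let Assumptions 1–3 hold, and let $t_a>0$ and $\epsilon>0$ be arbitrary. There are amplitudes $M_1,\dots,M_J$, chosen offline, and constants $c_*,\eta_*>0$, all independent of $\psi$, with the following property. For every admissible plant, exosystem, initial state and noise, the closed loop has a unique global solution with at most $J-1$ switches, and:

1) The plant state and the signals $U,V,\xi,\varphi,\hat u,\mu$ are bounded by $c_*$. If the last stage starts at $t_s$, then

$$|e(t_s+t)|\le c_*\big(\mathrm e^{-\eta_*t}+\psi(t/2)\big),\qquad t\ge0.\tag{28}$$

In particular, $\limsup_{t\to\infty}|e(t)|\le c_*\psi(\infty)$. The error converges to zero if $\psi$ does, and exponentially if $\psi$ does so exponentially.

2) Safety holds in the following sense.

a) If $e\ge\rho$ on $[0,\tau]$ and $e(\tau)\ge\rho(\tau)+\epsilon$, then $e(t)\ge\rho(t)$ for all $t\ge0$.

b) If $e(\tau)\ge\rho(\tau)+\epsilon$, then $e(t)\ge\rho(t)$ for all $t\ge\tau$.

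c) In every case, $e(t)\ge\rho(t)$ for all $t\ge\tau+t_a$, and

$$e(t)-\rho(t)\ge\min\{0,\ e(\tau)-\rho(\tau)-\epsilon\}\qquad\text{for all }t\ge\tau.\tag{29}$$

If $n=1$ throughout $\Theta$ and $\rho$ is locally Lipschitz, one may take $\epsilon=0$.

*Proof.* Put $X_1=R$ and $X_{j+1}=\bar c_jM_j$. We choose the amplitudes recursively, subject to

$$M_j\ge\bar c_j\max\{X_j,2R\}\tag{30}$$

and to one further lower bound for each $j$, given in part 2 of the proof.

1) The bounds on $v$ and on the noise remain valid after a reset of the clock, because $\psi$ is nonincreasing. By induction and Property 2 of Theorem 1, $\Omega(t_j)\le X_j$. Hence Theorem 1 applies to every stage that occurs.

Since $\theta\in\mathcal N_j$ for some $j$, one of the first $j$ stages never ends. Theorem 1 bounds the plant state and $U$. Equations (17), (19), (21) and (25) then bound the other signals. Property 4 in the last stage, together with (17), gives (28) for $t\ge\tau+\tau_0/2$, with $\eta_*=\min_j\eta_j/2$. For smaller $t$, (28) follows from boundedness.

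2) For $\tau_0/2\le t\le t_j^*$, Property 4 and (30) give

$$e(t_j+\tau+t)\ge2Rm_j(t)\ge R\psi(t_j+\tau+t)\ge\rho(t_j+\tau+t).$$

It remains to treat the intervals $[t_j+\tau,\ t_j+\tau+\tau_0/2]$.

*The first stage.* By (8), $|e^0|+|\dot e^0|\le cR$ on $[0,\tau+1]$. The barrier $\rho$ is uniformly continuous on $[0,\max_\Theta\tau+1]$. So there is a positive $s_0\le\min\{t_a,\tau_0/2\}$, independent of the unknown quantities, such that

$$(e^0-\rho)(\tau+s)\ge e(\tau)-\rho(\tau)-\epsilon,\qquad0\le s\le s_0.$$

By Property 3, the same inequality holds with $e$ in place of $e^0$. Choose $M_1$ so that $M_1s_0^n/\bar c_1\ge cR+R$ for every order $n$ occurring in $\Theta$. Then $e(\tau+s)\ge R\ge\rho(\tau+s)$ for $s_0\le s\le\tau_0/2$.

If $n=1$ and $\rho$ is locally Lipschitz, then $e^0-\rho$ decreases at a bounded rate on this interval. For large $M_1$, the term $M_1s/\bar c_1$ compensates the decrease, so no margin is needed.

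*Later stages.* At a late switch, the distance to the barrier may be arbitrarily small. We show that a fixed amplitude nevertheless suffices, by an interpolation inequality of Landau–Kolmogorov type.

Suppose that $|y|\le\alpha$ on $[-\tau_0/2,0]$ and $|y^{(n)}|\le\beta$ on $[-\tau_0/2,1]$, where $0<\alpha\le\beta(\tau_0/2)^n$. Put $h=(\alpha/\beta)^{1/n}$. The Taylor polynomial of $y$ at $0$ of degree $n-1$ is bounded by $2\alpha$ on $[-h,0]$. Its $k$th coefficient is therefore at most $c(n)\alpha h^{-k}$ in absolute value. By Taylor's formula and Young's inequality, for every $\vartheta>0$ and $0\le s\le1$,

$$|y(s)-y(0)|\le c(n)\alpha\sum_{k=1}^n(s/h)^k\le\vartheta\alpha+c(n,\vartheta)\beta s^n.\tag{31}$$

Now let $j\ge2$, and use the clock and the free response $e^0$ of stage $j$. Put

$$\bar c=\bar c_{j-1},\qquad a=M_{j-1}m_{j-1}(t_{j-1}^*),\qquad y(s)=e^0(\tau+s).$$

On $[0,\tau]$ we have $e^0=e$. Since $t_{j-1}^*\ge\tau_0$, Property 4 of stage $j-1$ gives

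$$a/\bar c\le y\le2\bar ca\quad\text{on }[-\tau_0/2,0].$$

Take $\alpha=2\bar ca\le2X_j$. By (8), we may take $\beta=cX_j$, with $c$ enlarged so that $\alpha\le\beta(\tau_0/2)^n$. With $\vartheta=1/(4\bar c^2)$, inequality (31) yields

$$e^0(\tau+s)\ge\frac a{2\bar c}-c_j'X_js^n,\qquad0\le s\le1.$$

The constant $c_j'$ does not depend on $a$, on $t_j$ or on $M_j$. Choose $M_j\ge\bar c_jc_j'X_j$. Then Property 3 and (30) give, in the original time,

$$e(t_j+\tau+s)\ge\frac a{2\bar c}\ge Rm_{j-1}(t_{j-1}^*)\ge R\psi(t_j)\ge\rho(t_j+\tau+s)$$

for $0\le s\le\tau_0/2$.

Thus $e\ge\rho$ on $[\tau+s_0,\infty)$, and (29) holds. This proves c). Statements a) and b) follow from (29). $\square$

### 4.4 Necessity of the restrictions

**Proposition 1.** Consider the plant with $n=2$, $a_{ij}=0$ for $j\le i$, $b=p=q_1=q_2=1$, $q=0$, $C=0$ and $d_1=d_2=0$. Let $v=0$ and $\rho=0$, and let there be no noise. No causal controller that produces a locally integrable $U$ from (7) achieves any of the following:

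1. Statement 2a) of Theorem 2 with $\epsilon=0$, for all initial states with $\Omega(0)\le9$ and $e(\tau)>0$.
2. Safety from $\tau+t_a$ on, with $t_a<1$, for all initial states.
3. Safety from $\tau+t_a$ on, with $t_a\le1$, for all $\Omega(0)\le1$ and for both values $b=\pm1$.
4. Confinement of $e(\tau+t_a)$ to a prescribed interval of length less than $1$, with $t_a\le1/2$, for all $\Omega(0)\le9$.

*Proof.* Let $0<\sigma<1$. Take $Y(0)=(1,0)^T$, $z(\cdot,0)=0$ and $w(\cdot,0)=-a1_{(\sigma,1)}$. The measurements on $[0,\sigma]$ do not depend on $a$, so neither does $U$ on that interval. For $0\le s\le\sigma$,

$$e(1+s)=1-\tfrac12a(1-\sigma)^2-a(1-\sigma)s+I(s),\qquad I(s)=\int_0^s(s-y)U(y)\,dy.$$

Note that $I(s)=o(s)$ as $s\to0$.

For item 1, take $\sigma=1/2$. At $a=8$, we have $e(1+s)=-4s+I(s)<0$ for some small $s$. The same holds for $a$ slightly below $8$, although then $e>0$ on $[0,1]$.

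For item 2, take $\sigma=s=t_a$ and let $a\to\infty$. For item 4, take $\sigma=1/2$ and compare $a=0$ with $a=8$.

For item 3, take $Y(0)=(-1,0)^T$ and zero profiles. The measurements on $[0,1]$ do not depend on $b$, and $e(1+t_a)=-1+bI(t_a)$ is negative for one of the two signs. $\square$

**Remark 3.** Theorem 2 of [1] asks only for a positive margin when the control arrives. Its gain condition, however, maximizes over the initial set a quotient with that margin in the denominator. This quotient is unbounded on the family used for item 1. The number $\epsilon$ makes the required uniformity explicit.

## 5 Application in UAV Safe Delivery

In Riemann coordinates, the cable-payload model of [1, Sec. 5] has the form (1)–(5), with $n=2$, $p=-1$, $q=1$ and the additional terms of Remark 1. Let $L_c$ be the cable length, $\varrho$ its density, $T_0$ its tension, and $M_0$ the payload mass. After rescaling the cable to unit length,

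$$q_1=q_2=\frac{\sqrt{T_0/\varrho}}{L_c},\qquad b=\frac{\sqrt{T_0\varrho}}{M_0}>0.$$

The barrier used in [1] is $\rho(t)=3\mathrm e^{-0.4t}$. Without noise, Assumption 3 holds with $\psi(t)=\mathrm e^{-0.4t}$ and $R\ge3$.

We keep $T_0$ and $\varrho$ known, since they are needed to convert the physical force and sensor readings into $U$ and $z(1,t)$. The length may be unknown in any compact subinterval of $(0,\infty)$. Both damping coefficients may be unknown, and of either sign, in any compact intervals. The frequencies and the spatial distribution of the wind may be unknown within Assumption 2. Theorem 2 then gives one controller that achieves exponential tracking and statements 2a)–2c) for this whole family. No simulation is reported here.

## 6 Conclusion

Safe output regulation of (1)–(5) under a one-sided constraint does not require an accurate model. A compact parameter set with known control direction suffices, together with bounds on the initial state, the exosystem and the noise. Preserving safety from the moment the control arrives requires a prescribed margin, which may be arbitrarily small.

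The result establishes solvability and does not address efficiency. The number of models comes from a compactness argument, and the fit (20) is finite-dimensional but nonconvex. The amplitudes $M_j$, and with them the excursions into the safe region, can be very large. The number of switches is bounded in advance, but we give no bound on the time of the last one. Input constraints and sensor delays are not treated.

## Appendix

### A Proof of Lemma 1

Consider a time interval of length $h<\min\{1/q_1,1/q_2\}$. On it, each outgoing trace, $w(0,t)$ or $z(1,t)$, equals an initial value plus an integral along a characteristic. Insert these expressions and the integrated form of (1) into (4) and (5). The equations along characteristics become a fixed-point problem for $(Y,z,w)$ in $L^\infty$, with Lipschitz constant at most $ch$.

For a uniform small $h$, this is a contraction. Iteration gives existence, uniqueness, and the bounds in (8) for the state and the boundary traces.

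The strict-feedback structure makes $\tilde Y$ an invertible triangular image of $(e,\dots,e^{(n-1)})$. Moreover,

$$g:=\begin{pmatrix}\tilde w(0,\cdot)\\ \tilde z(0,\cdot)\end{pmatrix}=\begin{pmatrix}\pi_1(\partial)\\ \pi_2(\partial)\end{pmatrix}e,\qquad \pi_1(s)=\frac{\det(sI-A)}b,\qquad \deg(\pi_2-p\pi_1)<n.\tag{A.1}$$

This gives the bounds on the derivatives of $e$.

For (9), it suffices to consider the transformed system and $t\ge T+1$. The traces $\tilde z(1,\cdot)$ and $\tilde w(1,\cdot)$ are bounded on $[0,t]$ by the right side of (9). Consider the trapezoid

$$0\le x\le1,\qquad (1-x)/q_2\le s\le t-(1-x)/q_1.$$

Both characteristics through any of its points reach $x=1$ without leaving it. Let $a(x)$ be the essential supremum of $\max\{|\tilde z|,|\tilde w|\}$ on its section at $x$. Then $a(x)\le a(1)+c\int_x^1a$, so $a(x)\le ca(1)$.

This bounds the profiles at time $t-1/q_1$. It also bounds $\tilde w(0,\cdot)$ on the unit interval that ends at this time. The pair $(A,[1,0,\dots,0])$ is observable, and its Gramian on a unit interval is uniformly positive definite by compactness. Hence the bounds on $\tilde w(0,\cdot)$ and $e$ give a bound on $\tilde Y(t-1/q_1)$. Applying (8) on $[t-1/q_1,t]$ proves (9). $\square$

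### B Proof of Lemma 2

**Step 1: solving in the spatial direction.** Put $\alpha=d_1/q_1$ and $\beta=-d_2/q_2$, and define

$$w^\sharp(x,t)=\tilde w(x,t-\tau x),\qquad z^\sharp(x,t)=\tilde z(x,t-\tau x).$$

For $t\ge Tx$, integration along characteristics gives

$$\begin{aligned}w^\sharp(x,t)&=g_1(t)+\int_0^x\beta(y)z^\sharp(y,t)\,dy,\\ z^\sharp(x,t)&=g_2(t-Tx)+\int_0^x\alpha(y)w^\sharp(y,t-T(x-y))\,dy.\end{aligned}$$

By Gronwall's inequality in $x$, this system has at most one locally bounded solution. Substitution shows that the solution is

$$\begin{aligned}w^\sharp(x,t)&=g_1(t)+\int_0^x\Phi(x,\sigma)g(t-T\sigma)\,d\sigma,\\ z^\sharp(x,t)&=g_2(t-Tx)+\int_0^x\Psi(x,\sigma)g(t-T\sigma)\,d\sigma,\end{aligned}\tag{B.1}$$

where the row kernels satisfy, on $0\le\sigma\le x\le1$,

$$\begin{aligned}\Phi(x,\sigma)&=(0,\beta(\sigma))+\int_\sigma^x\beta(y)\Psi(y,\sigma)\,dy,\\ \Psi(x,\sigma)&=(\alpha(x-\sigma),0)+\int_{x-\sigma}^x\alpha(y)\Phi(y,\sigma-x+y)\,dy.\end{aligned}$$

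The $k$th term of the successive approximations is bounded by $c^{k+1}x^k/k!$. Thus $\Phi$ and $\Psi$ exist and are jointly continuous in $(x,\sigma,\theta)$.

**Step 2: the boundary condition at $x=1$.** Define the row measure

$$\mathcal K=(\delta_0,\,-q\delta_T)+T^{-1}(\Phi-q\Psi)(1,t/T)\,1_{[0,T]}(t)\,dt,$$

and put $\omega=\mathcal K*g-\delta_\tau*\tilde U$. By (5) and (B.1), $\omega=0$ on $(T,\infty)$.

If the transformed initial state is zero, the solution extends by zero to negative times. Then (B.1) holds for all $t$, and $\omega\equiv0$. By linearity, $\omega$ depends only on the transformed initial state. Evaluating it at $\tilde U=0$ and using (8), we get $|\omega|\le c\tilde\Omega(0)$.

**Step 3: the convolution equations.** Let $\pi=(\pi_1,\pi_2)^T$, and let $P_\pi$ be the column measure with Laplace transform $\pi(s)/(s+1)^n$. By (A.1), it equals $b^{-1}(1,p)^T\delta_0$ plus $\mathrm e^{-t}$ times a polynomial of degree less than $n$. Also, $g=P_\pi*E+\pi(\partial)e_h$. Hence (11) and (12) hold with

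$$D=\mathcal K*P_\pi,\qquad \iota_1=\omega-\mathcal K*(\pi(\partial)e_h),\qquad \iota_2=N_0*\iota_1+D*e_h.$$

Since $\mathcal K$ and $\omega$ are supported in $[0,T]$, these formulas give the stated bounds and the form of the tails.

The density $f$ is a finite sum of the density of $\mathcal K$, translates of the density of $P_\pi$, and convolutions of the two, with continuous coefficients. Each term is continuous in $\theta$ with values in $L^1(\mathrm e^{t/2}dt)$, by dominated convergence. The same holds for $N$.

Finally, (B.1) at $x=1$ bounds $\tilde z(1,\cdot)$ on $[T-\tau,t]$ by

$$c\|g\|_{t+\tau}\le c\big(\|E\|_{t+\tau}+\tilde\Omega(0)\big).$$

Earlier times are covered by (8). This proves (13). $\square$
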